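# The Query Complexity of Matrix Sensing in the Semi-Random Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix sensing is the problem of recovering a $d\times d$ matrix of rank $r$ from linear measurements. Gradient methods see the data only by applying the sensing operator and its adjoint. For Gaussian sensing matrices, a constant number of such queries halves the error. Gao and Cheng [GC23] introduced a semi-random model, where an adversary mixes arbitrary, correctly measured sensing matrices into $m$ random ones. They gave a polynomial-time reweighting algorithm, which leaves the question of whether some reweighting scheme or objective is as efficient as in the random case.

We prove that none is. Let $\kappa=d^2/m$. At nearly optimal sample size and every rank $r\ge2$, any randomized algorithm needs $\widetilde\Omega(\kappa^{1/12})$ queries to reach constant relative error. For $r\ge\kappa^{7/2}$ we determine the query complexity: it is $\widetilde\Theta(\sqrt\kappa)$, even if the adversary adds only 1% more measurements. These bounds are unconditional. Our matching algorithm uses $\widetilde O(\min\{\sqrt\kappa,(r\kappa)^{1/3}\})$ queries to halve the error. On $n$ explicit sensing matrices it runs in time $\widetilde O(nd^{7/3})$, compared with $\widetilde O(nd^{\omega+1}r)$ in [GC23].

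## 1 Introduction

Many problems in machine learning and signal processing ask for a low-rank matrix that explains a small number of observations. In matrix sensing [RFP10], we are given $A_1,\dots,A_n\in\mathbb R^{d\times d}$ and $b_i=\langle A_i,X^*\rangle$, and we want to find $X^*$, which has rank at most $r$. The sensing operator and its adjoint are

$$\mathcal A[X]=(\langle A_i,X\rangle)_{i=1}^n,\qquad \mathcal A^\top[y]=\sum_{i=1}^n y_iA_i .$$

We call one evaluation of either map a **query**. Queries are the natural unit of cost for iterative methods. A gradient of any objective $F(\mathcal A[UV^\top])$ takes two queries, whatever the loss, the weights, or the width of the factors. Under the Restricted Isometry Property (**RIP**), $O(\log(1/\epsilon))$ queries give relative error $\epsilon$ [JMD10].

In the **semi-random** model of [GC23], only an unknown subset of the sensing matrices is random. An adversary chooses the others, but must measure them correctly. The extra measurements only add information, yet they can destroy RIP and create bad local optima.

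For several related problems, this kind of adversary can be removed cheaply. A fast preprocessing step finds good weights for matrix completion [CG18] and for overdetermined linear systems [JLM+23]. Gao and Cheng observed that the same plan is doubtful for matrix sensing, because RIP is NP-hard to check. They reweighted in every iteration instead, at a large polynomial cost, and asked for more efficient algorithms. The hardness of checking RIP, however, says nothing about the cost of recovery. We ask whether a slowdown is necessary, and how large it must be.

### 1.1 Our Contributions

- **Separate the semi-random model from the random model.** Correct extra measurements slow down every query algorithm by a polynomial factor, already at rank two. In particular, no preprocessing step with few queries can restore RIP.
- **Determine the cost at large rank.** With $m=\Theta(dr\log d)$ Gaussian matrices and $r\ge d^{7/9}$, the query complexity is $\widetilde\Theta(\sqrt{d/r})$. The lower bound holds even if all inner products $\langle A_i,A_j\rangle$ are given for free.
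- **Give a matching algorithm.** It needs only that some reweighting satisfies RIP, at a rank that exceeds $r$ by a logarithmic factor. Unlike [GC23], it assumes no bound on the norms of the $A_i$.

For Gaussian design the results read as follows. Section 3 has the full statements.

**Theorem 1.1 (Query Complexity of Semi-Random Matrix Sensing).** *Suppose $m$ of the $n$ sensing matrices are standard Gaussian and the rest are adversarial, where $Cdr\log d\le m\le d^2$ for a large constant $C$. Let $\kappa=d^2/m$.*

1. *If $r\ge\kappa^{7/2}$, then reaching error $\frac12\|X^*\|_F$ with probability $2/3$ requires $\widetilde\Omega(\sqrt\kappa)$ queries, even when $n=\lceil1.01m\rceil$.*
2. *If $r\ge2$ and $m\le dr^2\log^2d$, it requires $\widetilde\Omega(\kappa^{1/12})$ queries, even when $n=4m$.*
3. *Given $\Delta\ge\|X^*\|_F$, error $\epsilon$ can be reached with high probability using $\widetilde O(\min\{\sqrt\kappa,(r\kappa)^{1/3}\}\log\frac\Delta\epsilon)$ queries and $\widetilde O(nd^{7/3}\log\frac\Delta\epsilon)$ time.*

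The bounds do not match at small rank. Also, the lower bounds count queries. They do not bound the running time of algorithms that read individual $A_i$ cheaply.

### 1.2 Overview of Our Techniques

Our **hard instance** splits $X^*=V_{T+1}+\eta\sum_{t\le T}V_t$ into random orthonormal pieces, with $\eta=T^{-1/2}$. Let $\rho_t$ be the residual vector after the first $t$ pieces are subtracted, so that $\mathcal A[V_t]=(\rho_{t-1}-\rho_t)/\eta$. For Gaussian data, consecutive residuals are almost equal. The adversary makes them uncorrelated: at stage $t$, a fresh $\Theta(1/T)$ fraction of the rows have their residual multiplied by $-\Theta(T)$.

Any vector computed from $\rho_0,\dots,\rho_{t-1}$ is then almost orthogonal to $\mathcal A[V_s]$ for all $s>t$. So a gradient, under any weights, exposes at most one new piece. The algorithm needs that piece to detect the next group of bad rows, and it needs that group to see the next piece.

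Here $\|\mathcal A[V_t]\|^2\approx nT^2$, while a Gaussian operator has squared singular values near $d^2$. When $T\lesssim\sqrt\kappa$, we can therefore realize the instance by *rotating* a Gaussian operator, which leaves no trace in its Gram matrix. To handle arbitrary algorithms, we plant the pieces one at a time and show that each one barely changes the law of the earlier answers.

Our **algorithm** keeps the outer loop of [GC23] and replaces its weight oracle. We maintain weights on the rows and a matrix weight on the directions. The row weights only decrease, and they keep a least-squares problem well conditioned. The matrix weight doubles wherever the current step is too large. Both changes raise the same bounded energy, which bounds the number of iterations.

### 1.3 Related Work

**Semi-random recovery:** The model goes back to [BS95], and it can shift statistical thresholds in community detection [MPW16]. Fast semi-random algorithms are known for matrix completion [CG18, KLL+24], linear systems [JLM+23] and sparse recovery [KLL+23]. For matrix sensing with Gaussian design, [GC23] takes time $\widetilde O(nd^{\omega+1}r\log\frac1\epsilon)$, where $\omega$ is the matrix multiplication exponent. The interior point bound of [JKL+20] is at least $nd^{2.5}$. We know of no earlier query lower bound that separates the two models.

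**Matrix-vector lower bounds:** Instances that reveal one direction per query originate in [NY83], and random rotations extend them to randomized algorithms [WS16]. Query complexity has been studied for PCA [SAR18], linear systems [BHSW20, DEM26] and matrix games [KOS26]. We use the standard conditioning facts from this literature. Its hard instances do not apply here, since ours must contain a Gaussian subsystem that is easy to solve. The bounds of [KW23] concern a different task, in which the algorithm chooses noisy measurements of $X^*$. Hiding a spike by matching a covariance appears in [dKNS20].

**Filtering and width reduction:** Our row weights adapt the safety invariant of [DKK+21] and the Schatten-norm potential of [DKK+22]. The energy argument follows the width reduction of [CKM+11], in the thresholded form of [EV19]. The step guarantees and the outer loop come from [KLL+23, GC23].

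## 2 Preliminaries

### 2.1 Notations

Let $D=d^2$, and identify $\mathbb R^{d\times d}$ with $\mathbb R^D$, so the $A_i$ are the rows of $\mathcal A$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The entrywise product is $u\circ v$, the pseudoinverse is $B^+$, and $\Pi_{\mathcal L}$ is the orthogonal projector onto $\mathcal L$. The density of $N(0,\Sigma)$ is $\phi_\Sigma$, and $\phi=\phi_I$.

We assume $d$ is large. The symbols $\widetilde O,\widetilde\Omega$ hide factors polylogarithmic in $nd$, and "w.h.p." means with probability $1-O(d^{-10})$. We use standard concentration bounds for Gaussian and spherical vectors and Gaussian matrices [Ver18].

### 2.2 Definitions

**Definition 2.1 (Semi-Random Instance).** An *$m$-Gaussian instance* is a random pair $(X^*,\mathcal A)$ with $\operatorname{rank}(X^*)\le r$, in which some random list of $m$ distinct rows is i.i.d. standard Gaussian and independent of $X^*$. The algorithm receives $b=\mathcal A[X^*]$.

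**Definition 2.2 (wRIP [GC23]).** $\mathcal A$ satisfies *$(R,L)$-wRIP* if there are weights $w_i^*\ge0$ with $\frac1L\|X\|_F^2\le\sum_iw_i^*\langle A_i,X\rangle^2\le L\|X\|_F^2$ whenever $\operatorname{rank}(X)\le R$. We omit the boundedness condition of [GC23].

**Definition 2.3 (Query Algorithm).** A query algorithm adaptively makes exact *forward* queries $\mathcal A[X]$ and *adjoint* queries $\mathcal A^\top[\ell]$. Its other computation is unrestricted. Its *transcript* $\tau$ lists the queries and answers. A *round* is one adjoint query followed by one forward query.

In the lower bounds we fix the random bits of the algorithm. We also give each query its own round, padding with zero queries. The next fact follows by induction from rotation invariance (see [SAR18, DEM26]).

**Fact 2.4 (Conditioning on a Transcript).** *Suppose the oracle $\mathcal G$ is standard Gaussian, and $\mathcal L,\mathcal R$ are the spans of the adjoint and forward queries. Given $\tau$, the block $\Pi_{\mathcal L^\perp}\mathcal G\Pi_{\mathcal R^\perp}$ is standard Gaussian. If instead the oracle is uniform among orthogonal maps with some prescribed values, then given $\tau$ it is uniform among those that also agree with $\tau$.*

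**Fact 2.5 (Projections of a Sphere).** *Let $w$ be a uniform unit vector in $\mathbb R^N$. Let $H\in\mathbb R^{j\times N}$ satisfy $HH^\top=N'\Sigma$ with $\Sigma\succeq I/2$. Suppose $j$, $|N-N'|$ and $\|a\|^2$ are $O(\beta)$, and $\beta^2/N$ is small. Then $Hw$ has density $(1+O(\beta^2/N))\phi_\Sigma(a)$ at $a$.*

Indeed, the first $j$ coordinates of $w$ have density $\frac{\Gamma(N/2)}{\pi^{j/2}\Gamma((N-j)/2)}(1-\|v\|^2)^{(N-j-2)/2}$ at $v$. Fact 2.5 follows by a change of variables and Stirling's formula.

## 3 Query Complexity of Semi-Random Matrix Sensing

Below, $c$ is a small absolute constant and $C$ is a large one. An algorithm *succeeds* if its output $\widehat X$ satisfies $\|\widehat X-X^*\|_F\le\frac12\|X^*\|_F$.

**Theorem 3.1 (Optimal Lower Bound).** *Let $r\le d\le m\le d^2$ and $T=\lfloor\min\{c\sqrt\kappa,\ r^{1/7}/\log^Cd\}\rfloor$. There is an $m$-Gaussian instance with $n=\lceil1.01m\rceil$ on which every algorithm with fewer than $T$ queries succeeds with probability $o(1)$. This holds even if the algorithm is given $\mathcal A\mathcal A^\top$.*

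**Theorem 3.2 (Lower Bound from Rank Two).** *Let $2\le r\le d\le m\le\min\{d^2,dr^2\log^2d\}$ and $T=\lfloor\kappa^{1/12}/\log^Cd\rfloor$. There is an $m$-Gaussian instance with $n=4m$ on which every algorithm with fewer than $T$ queries succeeds with probability $o(1)$.*

**Theorem 3.3 (Upper Bound under wRIP).** *Suppose $\mathcal A$ satisfies $(R,L)$-wRIP with $CL^2r\log(2d/R)\le R\le d$, and $\|X^*\|_F\le\Delta$. One can find $X$ with $\|X-X^*\|_F\le\epsilon$, with probability $1-\delta$, using*

$$\widetilde O\Big(L^3\min\big\{(d/R)^{1/2},(rd/R)^{1/3}\big\}\log\tfrac\Delta\epsilon\Big)$$

*queries. Here $\widetilde O$ also hides logarithms of $L$, $1/\delta$ and $\log\frac\Delta\epsilon$. The other work per query is $\widetilde O(n)$ arithmetic operations and $\widetilde O(1)$ products and SVDs of $2d\times2d$ matrices.*

*Proof of Theorem 1.1.* Parts 1 and 2 follow from Theorems 3.1 and 3.2. For part 3, the Gaussian rows w.h.p. give $(R,2)$-wRIP with $R=\lfloor cm/d\rfloor$ [CP11, Theorem 2.3], so Theorem 3.3 applies. Since $n\ge d$, a query and its accompanying work take time $\widetilde O(nd^2)$. Finally, $r\kappa\le d$. □

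**Corollary 3.4 (Restoring RIP).** *On the instance of Theorem 3.1 or 3.2, suppose an algorithm finds, with probability $2/3$, a matrix $M$ such that $\frac34\|X\|_F^2\le\|M\mathcal A[X]\|^2\le\frac54\|X\|_F^2$ whenever $\operatorname{rank}(X)\le2r$. Then it makes at least $T-O(1)$ queries.*

*Proof.* Singular value projection converges geometrically when the rank-$2r$ RIP constant is below $1/3$ [JMD10]. Applied to $(M\mathcal A,Mb)$, it succeeds after $O(1)$ further queries. □

The rest of the paper is organized as follows.

- Section 4.1 gives two tools for the lower bounds. Sections 4.2 and 4.3 prove Theorems 3.1 and 3.2.
- Section 5 proves Theorem 3.3.
- Lemmas stated without proof are proved in Appendices A and B.

## 4 Hard Instances for Query Algorithms

### 4.1 Multipliers and Planting

Assume $T\ge1$ and let $\alpha=1/(200T)$. We define *multipliers* $\sigma_0,\dots,\sigma_T\in\mathbb R^n$, independently in each row $i$. Start with $\sigma_{0,i}=1$. If $\sigma_{t-1,i}=1$, let

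$$\sigma_{t,i}=\begin{cases}1&\text{with probability }1-\alpha,\\-(1-\alpha)/\alpha&\text{with probability }\alpha.\end{cases}$$

Otherwise let $\sigma_{t,i}=0$. A row is *clean* if all its multipliers equal $1$. This has probability at least $0.995$.

**Lemma 4.1 (Fresh Multipliers).** *Let $1\le t\le T$. Let a vector $v$ and a matrix $M$ be jointly independent of $\sigma_t$ given $\sigma_{<t}$, with $\|v\|_\infty=\widetilde O(1)$ and $\operatorname{rank}(M)=O(T)$. Then w.h.p. $\|M(\sigma_t\circ v)\|\le\widetilde O(T)\|M\|_2$.*

*Proof.* Condition on $\sigma_{<t},v,M$, and scale so that $\|M\|_2=1$. The entries of $\sigma_t$ are independent and centered, with variance and magnitude at most $1/\alpha$. Hence $\mathbb E\|M(\sigma_t\circ v)\|^2\le\|v\|_\infty^2\|M\|_F^2/\alpha=\widetilde O(T^2)$. This norm is a convex, $\|v\|_\infty$-Lipschitz function of $\sigma_t$. By Talagrand's inequality, w.h.p. it exceeds its mean by at most $\widetilde O(1/\alpha)$. □

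To *plant* a piece $V$ is to condition the oracle on its value $Z$ at $V$. The next lemma is Bayes' rule for this event of probability zero.

**Lemma 4.2 (Transfer).** *Let a random oracle be jointly distributed with a vector $Z$, whose law $\mu$ has full support on a Euclidean space or a sphere. Let $\Pr_z$ be a weakly continuous version of the law of the oracle given $Z=z$. Suppose there are open sets $\Omega_\tau$ such that, for every algorithm with at most $T$ rounds, the law of $Z$ given $\tau$ is at least $(1-\varepsilon)\mu$ on $\Omega_\tau$. Then for every such algorithm, every $z$, and every set $E$ of transcripts,*

$$\Pr\nolimits_z[\tau\in E]\ge\Pr[\tau\in E,\ z\in\Omega_\tau]-\varepsilon .$$

### 4.2 The Optimal Lower Bound

Let $\eta=T^{-1/2}$ and $k=\lfloor r/(T+1)\rfloor$. We build the instance in four steps.

**Ground truth.** For $t=1,\dots,T+1$, draw a uniform $k$-dimensional subspace of $\mathbb R^d$. Let $V_t$ be uniform among the matrices of unit Frobenius norm that have columns in this subspace and are orthogonal to $V_1,\dots,V_{t-1}$. Set $X^*=V_{T+1}+\eta\sum_{t\le T}V_t$. It has rank at most $r$ and norm $\sqrt2$.

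**Residuals.** Let $B\in\mathbb R^{n\times D}$ be an independent standard Gaussian matrix. For $0\le t\le T$, put

$$\bar\rho_t=B\Big(e_{T+1}+\eta\sum_{t<s\le T}e_s\Big),\qquad\rho_t=\sigma_t\circ\bar\rho_t .$$

Let $b=\rho_0$. Let $z_t=(\rho_{t-1}-\rho_t)/\eta$ for $1\le t\le T$, and $z_{T+1}=\rho_T$. Then $z_{T+1}+\eta\sum_{t\le T}z_t=b$. On clean rows, $z_t$ agrees with $Be_t$.

**Orthonormal preimages.** Let $\zeta_t=B^+z_t$ if $\|B^+[z_1,\dots,z_t]\|_2\le\frac12$, and $\zeta_t=0$ otherwise. Let $\zeta$ have columns $\zeta_t$, and let $S$ be the upper triangular Cholesky factor with $S^\top S=I-\zeta^\top\zeta$. Draw a uniform orthonormal frame $\xi_1,\dots,\xi_{T+1}$ in $\ker B$. The vectors

$$U_t=\zeta_t+\sum_{s\le t}S_{st}\xi_s$$

are orthonormal, and $U_t$ depends only on $B$ and $(\sigma_s,\xi_s)_{s\le t}$.

**Sensing operator.** Let $O$ be uniform among the orthogonal maps with $OV_t=U_t$ for all $t$. Set $\mathcal A=BO$.

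**Lemma 4.3 (Properties of the Instance).**

*(a) The triple $(X^*,\mathcal A,b)$ is within total variation distance $o(1)$ of an $m$-Gaussian instance.*

*(b) Let $1\le t\le T$. Let $\mathcal L\subset\mathbb R^D$ be a subspace of dimension $O(T)$ that is independent of $(\sigma_s,\xi_s)_{s\ge t}$ given $B$ and $(\sigma_s,\xi_s)_{s<t}$. Then w.h.p.*

$$\|\Pi_{\mathcal L}U_{t+1}\|^2\le\widetilde O(T^3/D)\qquad\text{and}\qquad\|\Pi_{\mathcal L^\perp}U_t\|\ge\tfrac12.\tag{1}$$

We give the algorithm the matrix $B$, and let it query $O$ and $O^\top$. It can then simulate $\mathcal A$ and compute $\mathcal A\mathcal A^\top=BB^\top$. Let $\Pr_t$ denote the *hybrid* experiment in which $O$ is only required to satisfy $OV_s=U_s$ for $s\le t$. The real experiment is $\Pr_{T+1}$.

**Lemma 4.4 (Planting in an Orthogonal Map).** *Let $0\le t\le T$ and $\beta\ge3T$. Fix $B$, all $\sigma_s$ and $\xi_s$, and $V_1,\dots,V_t$. For a transcript $\tau$ of at most $T$ rounds, let $\mathcal L(\tau)$ be the span of $U_1,\dots,U_t$, the adjoint queries, and the answers to the forward queries. For every set $E$,*

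$$\Pr\nolimits_{t+1}[\tau\in E]\ge\Pr\nolimits_t\Big[\tau\in E,\ \|\Pi_{\mathcal L(\tau)}U_{t+1}\|^2<\frac\beta D\Big]-\varepsilon,\qquad\varepsilon=O\Big(\frac{\beta T^2}k+\frac{\beta^2}{dk}\Big).$$

*Proof of Theorem 3.1.* The algorithm finishes within $T-1$ rounds. Add a last round whose forward query is its output $\widehat X$. Take $\beta=T^3\log^{C'}d$ for a large constant $C'$. Then $T\varepsilon=\widetilde O(T^7/r)=o(1)$ if $C$ is large enough.

Let $\mathcal L_t$ be the span of $U_1,\dots,U_t$ and the adjoint queries and forward answers of the first $t$ rounds. Let $\mathcal E_t$ be the event $\|\Pi_{\mathcal L_t}U_{t+1}\|^2<\beta/D$. The event $\mathcal E_0$ always holds. We claim that for $1\le t\le T$,

$$\Pr\nolimits_t[\mathcal E_t]\ge\Pr\nolimits_{t-1}[\mathcal E_{t-1}]-\varepsilon-O(d^{-10}).\tag{2}$$

Let $\ell_t$ be the $t$-th adjoint query, which is determined by the first $t-1$ rounds. Put $\mathcal L=\mathcal L_{t-1}+\mathbb R\ell_t$. Under $\Pr_{t-1}$ the oracle does not use $(\sigma_s,\xi_s)_{s\ge t}$, so (1) holds w.h.p. Apply Lemma 4.4 to the first $t-1$ rounds. It shows that under $\Pr_t$, (1) holds with probability at least the right side of (2).

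Assume (1), and let $\mathcal L'=\mathcal L+\mathbb RU_t$. Since $U_t\perp U_{t+1}$, we have $\langle\Pi_{\mathcal L^\perp}U_t,U_{t+1}\rangle=-\langle U_t,\Pi_{\mathcal L}U_{t+1}\rangle$. Therefore

$$\|\Pi_{\mathcal L'}U_{t+1}\|^2\le5\|\Pi_{\mathcal L}U_{t+1}\|^2=\widetilde O(T^3/D).$$

By Fact 2.4, under $\Pr_t$ the $t$-th forward answer lies in $\mathcal L'+\mathbb Rw$. Here $w$ is a uniform unit vector of $\mathcal L'^\perp$, even given $U_{t+1}$. W.h.p. $\langle w,U_{t+1}\rangle^2=\widetilde O(1/D)$, and then $\mathcal E_t$ holds. This proves (2).

Summing (2) and applying Lemma 4.4 once more gives $\Pr_{T+1}[\mathcal E_T]=1-o(1)$. On this event,

$$|\langle\widehat X,V_{T+1}\rangle|=|\langle O\widehat X,U_{T+1}\rangle|\le\sqrt{\beta/D}\,\|\widehat X\|_F=o(1)\|\widehat X\|_F .$$

A successful output has $\langle\widehat X,V_{T+1}\rangle\ge1-1/\sqrt2$ and $\|\widehat X\|_F\le3$. So the algorithm fails. □

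### 4.3 A Lower Bound from Rank Two

At small rank, the pieces cannot simply be added, because their sum has rank above $r$. We add cross terms that make all but the last piece combine into one rank-one matrix.

Let $x_1,\dots,x_{T+1}$ and $y_1,\dots,y_{T+1}$ be independent uniform orthonormal frames in $\mathbb R^d$. Put $V_t=x_ty_t^\top$, $\bar x_t=\sum_{s<t}x_s$ and $\bar y_t=\sum_{s<t}y_s$. Let $F_t=x_t\bar y_t^\top+\bar x_ty_t^\top$ if $r\le T$, and $F_t=0$ otherwise. With $\eta=1/(T\log d)$, set

$$X^*=V_{T+1}+X_0,\qquad X_0=\eta\sum_{t\le T}(V_t+F_t).$$

If $r\le T$, then $X_0=\eta\,\bar x_{T+1}\bar y_{T+1}^\top$ and $X^*$ has rank two. Otherwise $X^*$ has rank $T+1\le r$. In both cases $\|X_0\|_F\le1/\log d$, and each $F_t$ is orthogonal to each $V_s$.

Independently, draw a standard Gaussian operator $\mathcal G$, vectors $g_1,\dots,g_T\sim N(0,I_n)$, and $b\sim N(0,4I_n)$. Let $f_0=0$ and $f_t=\mathcal G[F_t]$. Define

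$$\rho_t=\sigma_t\circ\Big(b-\eta\sum_{s\le t}(g_s+f_{s-1})\Big),\qquad z_t=\frac{\rho_{t-1}-\rho_t}\eta-f_{t-1}\quad(t\le T),\qquad z_{T+1}=\rho_T-\eta f_T .$$

In the hybrid $\Pr_t$, the oracle maps $V_s$ to $z_s$ for $s\le t$, and agrees with $\mathcal G$ on the orthogonal complement of these $V_s$. The operator $\mathcal A$ is the oracle of $\Pr_{T+1}$. By telescoping, $\mathcal A[X^*]=z_{T+1}+\eta\sum_{t\le T}(z_t+f_t)=b$.

**Lemma 4.5 (Gaussian Rows).** *For $n=4m$, the triple $(X^*,\mathcal A,b)$ is within total variation distance $o(1)$ of an $m$-Gaussian instance.*

**Lemma 4.6 (Planting in a Gaussian Operator).** *Let $n\ge d$, $\beta\ge T$ and $\|z\|^2\le\beta n$. Let $\mathcal G$ be standard Gaussian, and let $x,y$ be uniform unit vectors, all independent. Let $\mathcal G'$ map $xy^\top$ to $z$ and agree with $\mathcal G$ on $(xy^\top)^\perp$. Consider an algorithm with at most $T$ rounds, whose adjoint queries always span a space $\mathcal L$ with $\|\Pi_{\mathcal L}z\|^2\le\beta$. Then the laws of $(\tau,x)$ under the oracles $\mathcal G$ and $\mathcal G'$ are within total variation distance $\varepsilon=\widetilde O(T\beta\sqrt n/d)$. The same holds for $(\tau,y)$.*

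*Proof of Theorem 3.2.* Take $\beta=T^4\log^{C'}d$ for a large constant $C'$. Then $T\varepsilon=\widetilde O(T^6/\sqrt\kappa)=o(1)$. The vector multiplied by $\sigma_t$ in $\rho_t$ has Gaussian entries of variance at most $5$. So w.h.p. $\|z_t\|_\infty=\widetilde O(T^2)$ and $\|z_t\|^2\le\beta n$.

Let $\mathcal L_t$ be the span of the first $t$ adjoint queries. Let $\mathcal E_t$ be the event $\|\Pi_{\mathcal L_t}z_{t+1}\|^2\le\beta$.

*Comparing consecutive hybrids.* Let $\mathcal M_t$ be the space of matrices with columns orthogonal to $x_{<t}$ and rows orthogonal to $y_{<t}$. Condition on $b$, all $g_s$ and $\sigma_s$, the vectors $x_{<t},y_{<t}$, and the restriction of $\mathcal G$ to $\mathcal M_t^\perp$. This fixes $z_1,\dots,z_t$ and $\rho_t$. It also makes $\mathcal G[x_t\bar y_t^\top]$ a function of $x_t$, and $\mathcal G[\bar x_ty_t^\top]$ a function of $y_t$.

The oracles of $\Pr_{t-1}$ and $\Pr_t$ differ only on $\mathcal M_t$. There they are the two oracles of Lemma 4.6, in dimension $d-t+1$. Run the algorithm for $t-1$ rounds, but stop it before any query that would give $\|\Pi_{\mathcal L}z_t\|^2>\beta$. Lemma 4.6 applies to the stopped algorithm, and $\mathcal E_{t-1}$ is the event that it is not stopped.

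*Induction.* Let $1\le t\le T$. Under $\Pr_{t-1}$, each of the following holds w.h.p.:

$$\|\Pi_{\mathcal L_t}\rho_t\|=\widetilde O(T),\qquad\|\Pi_{\mathcal L_t}\mathcal G[x_t\bar y_t^\top]\|^2=\widetilde O(T^2n/d),\qquad\|\Pi_{\mathcal L_t}\mathcal G[\bar x_ty_t^\top]\|^2=\widetilde O(T^2n/d).\tag{3}$$

The first bound is Lemma 4.1. For the second, the map $x\mapsto\Pi_{\mathcal L_t}\mathcal G[x\bar y_t^\top]$ has rank at most $T$, and w.h.p. it has norm $O(\sqrt{Tn})$. Given this map and $x_{<t}$, the vector $x_t$ is uniform on the unit sphere of $x_{<t}^\perp$. The third bound is symmetric.

Consider the event $\mathcal E_{t-1}^c$, and the three events that $\mathcal E_{t-1}$ holds but one bound in (3) fails. Each is determined by the stopped transcript and at most one of $x_t,y_t$. So each changes in probability by at most $\varepsilon+O(d^{-10})$ from $\Pr_{t-1}$ to $\Pr_t$.

If $t<T$, Lemma 4.1 also gives $\|\Pi_{\mathcal L_t}\rho_{t+1}\|=\widetilde O(T)$ w.h.p. under $\Pr_t$. These bounds imply $\mathcal E_t$, because either $f_t=0$ or $n/d\le4T^2\log^2d$. Hence

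$$\Pr\nolimits_t[\mathcal E_t^c]\le\Pr\nolimits_{t-1}[\mathcal E_{t-1}^c]+4\varepsilon+O(d^{-10}),$$

and $\Pr_T[\mathcal E_T]=1-o(1)$.

*The output.* Under $\Pr_T$, the vector $x_{T+1}$ is uniform on the unit sphere of $x_{\le T}^\perp$ given the transcript. So w.h.p. $\|\widehat X^\top x_{T+1}\|\le\widetilde O(d^{-1/2})\|\widehat X\|_F$. The comparison with $t=T+1$ gives the same bound under $\Pr_{T+1}$, with probability $1-o(1)$. Then $|\langle\widehat X,V_{T+1}\rangle|=o(1)\|\widehat X\|_F$, and the algorithm fails as in Theorem 3.1. □

## 5 Algorithm for Two-Sided Reweighting

Following [KLL+23, GC23], we reduce recovery to finding a good step for the current error $V$. Call $V$ *applicable* if $\|V\|_F\ge\frac14$ and $\|V\|_*\le2\sqrt{2r}$. Call $G$ a *$C_F$-valid step* for $V$ if $\langle G,V\rangle=1$ and $G=S+E$ with $\|S\|_F\le C_F$ and $\|E\|_2\le1/(12\sqrt r)$.

**Lemma 5.1 (Halving the Error, after [GC23]).** *Suppose an oracle, given $u=\mathcal A[V]$ for an applicable $V$, returns $y$ such that $\mathcal A^\top[y]$ is $C_F$-valid. Given a matrix of rank at most $r$ with error at most $\Delta$, we can find one with error at most $\Delta/2$, using $O(C_F^2)$ oracle calls and further queries.*

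Fix an applicable $V$, and let $u=\mathcal A[V]$ and $K=4608L^2$. For $u_i\ne0$, define

$$\widehat A_i=\frac1{u_i}\begin{pmatrix}0&A_i\\A_i^\top&0\end{pmatrix},\qquad G(y)=\sum_iy_i\widehat A_i .$$

If $\sum_iy_i=1$, the upper right block of $G(y)$ has inner product $1$ with $V$. Call a $2d\times2d$ matrix $Q$ *admissible* if $0\prec Q\preceq I$ and $\operatorname{tr}Q\le4R$.

**Lemma 5.2 (Hidden Weights).** *With $\widetilde O(1)$ queries we can discard some rows, including all with $u_i=0$, so that the following holds. Each remaining row has $\|\widehat A_i\|_F^2\le32Kd^3$. Some probability vector $p^*$ on these rows satisfies $\sum_ip_i^*\langle Q^{1/2}\widehat A_i,Y\rangle^2\le K\|Y\|_F^2$ for all $Y$ and all admissible $Q$.*

From now on $n$ counts the remaining rows. Call $p\in(0,1]^n$ *safe* if

$$\sum_ip_i^*\ln\frac1{p_i}\le\frac12\ln\frac n{\|p\|_1}.$$

The all-ones vector is safe. The left side is at least $\ln(1/\|p\|_1)$, so every safe $p$ has $\|p\|_1\ge1/n$.

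**Lemma 5.3 (Filter).** *Given a safe $p$, an admissible $Q$ and $M\ge\|p\|_1$, we can use $\widetilde O(1)$ queries to find a safe $p'\le p$ such that $\|Q^{1/2}G(y)\|_F^2\le64KM\sum_iy_i^2/p_i'$ for all $y$.*

Set

$$h=\Big\lceil\log_2\frac{2d}R\Big\rceil,\qquad\lambda=\frac1{48\sqrt{rh}},\qquad N=\Big\lceil\min\big\{h2^{h/2},\ 70(Kh^2r2^h)^{1/3}\big\}\Big\rceil .$$

**Algorithm 1: StepOracle$(\mathcal A,u)$**

1. Discard rows as in Lemma 5.2. Set $p\leftarrow\mathbf 1$.
2. Begin an epoch: set $M\leftarrow\|p\|_1$ and $Q_1\leftarrow2^{-h}I$.
3. For $t=1,\dots,2N+1$:
   - Update $p$ by Lemma 5.3 with $Q_t$ and $M$. If $\|p\|_1<M/2$, go to step 2.
   - Find $y_t$ that minimizes $\Phi_t(y)=\|Q_t^{1/2}G(y)\|_F^2+KM\sum_iy_i^2/p_i$ subject to $\sum_iy_i=1$, up to additive error $K/N$. Let $G_t=G(y_t)$.
   - Write $Q_t=\sum_{a=0}^h2^{-a}\Pi_a$ in terms of its spectral projectors. For $a\ge1$, let $P_{t,a}$ project onto the left singular vectors of $\Pi_aG_t$ with singular values above $\lambda$.
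   - Set $P_t\leftarrow\sum_{a\ge1}P_{t,a}$ and $Q_{t+1}\leftarrow Q_t(I+P_t)$.
4. Let $\mathcal I$ consist of the $N$ indices $t\le2N$ with the smallest $\|P_tG_t\|_F$. Let $\bar y=\frac1N\sum_{t\in\mathcal I}y_t$. Return $(\bar y_i/u_i)_i$, with zeros on the discarded rows.

The range of $P_{t,a}$ lies in that of $\Pi_a$. So $P_t$ is a projector that commutes with $Q_t$, and the eigenvalues of $Q_{t+1}$ again lie in $\{1,\frac12,\dots,2^{-h}\}$. Moreover $\log_2Q_{t+1}=\log_2Q_t+P_t$. Within an epoch, this gives

$$\sum_tP_t\preceq hI.\tag{4}$$

**Lemma 5.4 (Correctness of Algorithm 1).** *For applicable $V$, Algorithm 1 uses $\widetilde O(N)$ queries and yields a $46\sqrt K$-valid step.*

*Proof.* *Bounded energy.* Suppose $Q_t$ is admissible and iteration $t$ does not end the epoch. By Lemma 5.3, $\Phi_t$ lies between $1$ and $65$ times $KM\sum_iy_i^2/p_i$. Taking $y=p/\|p\|_1$ shows that its constrained minimum $\Phi_t^*$ is at most $130K$. From this point, projected gradient descent in the variables $y_i/\sqrt{p_i}$ finds $y_t$ with $O(\log2N)$ queries.

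*Growth of the energy.* Let $\Psi_t(y)=\|P_tQ_t^{1/2}G(y)\|_F^2$. Then $\Psi_t\le\Phi_t$. Since $p$ only decreases, $\Phi_{t+1}\ge\Phi_t+\Psi_t$. If $y^\circ$ is the exact minimizer of $\Phi_t$, every feasible $y$ satisfies

$$\Phi_{t+1}(y)\ge\Phi_t^*+\Phi_t(y-y^\circ)+\Psi_t(y)\ge\Phi_t^*+\tfrac12\Psi_t(y^\circ).$$

Also $\Psi_t(y_t)\le2\Psi_t(y^\circ)+2K/N$. So if $Q_1,\dots,Q_{t+1}$ are admissible and iteration $t+1$ does not end the epoch,

$$\sum_{s\le t}\Psi_s(y_s)\le4\cdot130K+4K=524K.\tag{5}$$

On the other hand, the choice of $P_{s,a}$ gives

$$\Psi_s(y_s)=\sum_{a\ge1}2^{-a}\|P_{s,a}G_s\|_F^2\ge\max\big\{\lambda^2\operatorname{tr}(Q_sP_s),\ 2^{-h}\|P_sG_s\|_F^2\big\}.\tag{6}$$

*Admissibility and cost.* We have $\operatorname{tr}Q_1\le R$. If $\operatorname{tr}Q_t\le2R$, then $Q_{t+1}$ is admissible. If the epoch then continues, (5) and (6) give $\operatorname{tr}Q_{t+1}\le R+524K/\lambda^2\le2R$, by the assumption on $R$. By induction, Lemma 5.3 applies at every call and $p$ stays safe. Each new epoch halves $\|p\|_1\in[1/n,n]$. So there are $O(\log n)$ epochs and $\widetilde O(N)$ queries.

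*Decomposition.* Consider the last epoch. At iteration $t$, let $J=I-P_t-\Pi_0$, and write

$$G_t=(JG_t+P_tG_tJ)+(\Pi_0G_t+P_tG_t\Pi_0)+P_tG_tP_t .$$

The matrix $JG_t$ is a sum of $h$ matrices with orthogonal ranges, each of spectral norm at most $\lambda$. Since $G_t$ is symmetric, the first bracket has spectral norm at most $2\lambda\sqrt h=1/(24\sqrt r)$. Since $\|\Pi_0G_t\|_F^2\le\Phi_t(y_t)\le131K$, the second has Frobenius norm at most $23\sqrt K$. Averaging preserves both bounds.

It remains to treat $W=\frac1N\sum_{t\in\mathcal I}P_tG_tP_t$. Let $\mathbf P$ be the block row $[P_t]_{t\in\mathcal I}$. Then $NW=\mathbf P\operatorname{diag}(P_tG_t)\mathbf P^\top$, and $\|\mathbf P\|_2^2\le h$ by (4). By (5) and (6), $\sum_{t\le2N}\|P_tG_t\|_F^2\le524K2^h$. Each term with $t\in\mathcal I$ is at most $1/N$ of this bound. Hence

$$\|W\|_F\le\frac hN\sqrt{524K2^h},\qquad\|W\|_2\le\frac h{N^{3/2}}\sqrt{524K2^h}.$$

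By the choice of $N$, either $\|W\|_F\le23\sqrt K$ or $\|W\|_2\le1/(24\sqrt r)$. In both cases $G(\bar y)$ has the required decomposition, and so does its upper right block. □

*Proof of Theorem 3.3.* Start from $X=0$ and apply Lemma 5.1 $\lceil\log_2(\Delta/\epsilon)\rceil$ times, with $C_F=46\sqrt K=O(L)$. Abort any oracle call that exceeds the budget of Lemma 5.4. The only randomness is in the Gaussian sketches of Lemmas 5.2 and 5.3. With logarithmic sketch size, all of them succeed with probability $1-\delta$. The total number of queries is $\widetilde O(L^2N\log\frac\Delta\epsilon)$, as claimed. □

## 6 Conclusion and Future Work

We showed that correct additional measurements can make matrix sensing polynomially harder for every method that works through the sensing operator. At large rank the cost is the square root of the compression ratio, up to logarithmic factors, and two-sided reweighting attains it.

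The exact cost at small rank remains open. At rank two and $m=\widetilde\Theta(d)$, our bounds place it between $d^{1/12}$ and $d^{1/3}$, up to logarithmic factors. We have no lower bound at rank one. It would also be interesting to prove the analogous separation for sparse recovery.

## References

[BHSW20] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[BS95] A. Blum and J. Spencer. Coloring random and semi-random k-colorable graphs. *Journal of Algorithms*, 1995.

[CG18] Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. *COLT*, 2018.

[CKM+11] P. Christiano, J. Kelner, A. Madry, D. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

[CP11] E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 2011.

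[DEM26] M. Dereziński, E. Epperly, and R. Meyer. The matrix-vector complexity of Ax = b. arXiv:2602.04842, 2026.

[DKK+21] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, and K. Tian. List-decodable mean estimation in nearly-PCA time. *NeurIPS*, 2021.

[DKK+22] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, and K. Tian. Clustering mixture models in almost-linear time via list-decodable mean estimation. *STOC*, 2022.

[dKNS20] T. d'Orsi, P. Kothari, G. Novikov, and D. Steurer. Sparse PCA: Algorithms, adversarial perturbations and certificates. *FOCS*, 2020.

[EV19] A. Ene and A. Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. *ICML*, 2019.

[GC23] X. Gao and Y. Cheng. Robust matrix sensing in the semi-random model. *NeurIPS*, 2023.

[JKL+20] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, and Z. Song. A faster interior point method for semidefinite programming. *FOCS*, 2020.

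[JLM+23] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. *NeurIPS*, 2023.

[JMD10] P. Jain, R. Meka, and I. Dhillon. Guaranteed rank minimization via singular value projection. *NeurIPS*, 2010.

[KLL+23] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Semi-random sparse recovery in nearly-linear time. *COLT*, 2023.

[KLL+24] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Semi-random matrix completion via flow-based adaptive reweighting. *NeurIPS*, 2024.

[KOS26] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[KW23] P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

[MPW16] A. Moitra, W. Perry, and A. Wein. How robust are reconstruction thresholds for community detection? *STOC*, 2016.

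[NY83] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[RFP10] B. Recht, M. Fazel, and P. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 2010.

[SAR18] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[WS16] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A Omitted Proofs from Section 4

**Proof of Lemma 4.2.** First suppose that each query is a continuous function of the earlier answers. Then $\tau$ is a continuous function of the oracle. Let $f\ge0$ be bounded and continuous, and let $B_\delta$ be the ball of radius $\delta$ around $z$. The hypothesis gives

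$$\mathbb E[f(\tau)\mid Z\in B_\delta]\ge(1-\varepsilon)\,\mathbb E\big[f(\tau)\mathbf 1\{B_\delta\subset\Omega_\tau\}\big].$$

Let $\delta\to0$. The left side tends to $\mathbb E_zf(\tau)$ by weak continuity. The indicator tends to $\mathbf 1\{z\in\Omega_\tau\}$ because $\Omega_\tau$ is open. The resulting inequality between finite measures extends from continuous functions to Borel sets.

For a general measurable algorithm, fix $z$ and apply Lusin's theorem to each query function, under the law of its input induced by $\Pr+\Pr_z$. This gives a continuous algorithm whose transcript differs with arbitrarily small probability under both laws. The claim follows in the limit. □

**Proof of Lemma 4.3.** Since $T\ge1$ forces $\kappa\ge c^{-2}$, w.h.p. $\|B^+\|_2\le2/\sqrt D$. The entries of $\bar\rho_t$ are Gaussian with variance at most $2$. So w.h.p. $\|\bar\rho_t\|_\infty=\widetilde O(1)$ and $\|\bar\rho_t\|^2\le3n$.

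(a) W.h.p., Bernstein's inequality gives $\|\rho_t\|^2=O(nT)$, and Lemma 4.1 gives $|\langle\rho_s,\rho_t\rangle|=\widetilde O(T\sqrt{nT})$ for $s<t$. As $T^7\le n$, Gershgorin's theorem gives $\|[\rho_0,\dots,\rho_T]\|_2^2=O(nT)$. Therefore

$$\|B^+[z_1,\dots,z_{T+1}]\|_2^2=O(nT^2/D)=O(c^2)\le\tfrac14 .$$

In that case $\mathcal A[V_t]=BU_t=z_t$ for all $t$, so $\mathcal A[X^*]=b$. W.h.p. there are also at least $m$ clean rows. Let $\mathcal I$ consist of the first $m$ of them, or of the first $m$ rows if there are too few.

When both events hold, $B_{\mathcal I}U_t=B_{\mathcal I}e_t$ for all $t$. The rows of $B_{\mathcal I}$ together with the $U_t$ then have the same Gram matrix as these rows together with the $e_t$. So some orthogonal $W$ fixes these rows and maps each $U_t$ to $e_t$. Put $O'=WO$, so that $\mathcal A_{\mathcal I}=B_{\mathcal I}O'$. Given $B,\sigma,\xi$ and the $V_t$, the map $O'$ is uniform subject to $O'V_t=e_t$.

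When either event fails, draw such an $O'$ afresh and redefine $\mathcal A=BO'$. Now $\mathcal A[X^*]=b$ and $\mathcal A_{\mathcal I}=B_{\mathcal I}O'$ always hold, and $(O',X^*)$ is independent of $(B,\mathcal I)$. Since $\mathcal I$ is independent of $B$, the rows $\mathcal A_{\mathcal I}$ are standard Gaussian and independent of $X^*$.

(b) Let $M$ be $\Pi_{\mathcal L}$ or $[\zeta_1,\dots,\zeta_{t-1}]^\top$. The vector $z_{t+1}$ is a combination of $\rho_t$ and (if $t<T$) $\rho_{t+1}$, with coefficients at most $\sqrt T$ in magnitude. Lemma 4.1, applied to $MB^+$, gives $\|M\zeta_{t+1}\|^2=\widetilde O(T^3/D)$.

Let $v=(S_{s,t+1})_{s<t}$, and let $S'$ be the leading $(t-1)\times(t-1)$ block of $S$. The Cholesky equation gives $S'^\top v=-[\zeta_1,\dots,\zeta_{t-1}]^\top\zeta_{t+1}$. Since $S'^\top S'\succeq\frac34I$, we get $\|v\|^2=\widetilde O(T^3/D)$.

Given $\mathcal L$, $B$ and $\xi_{<t}$, each of $\xi_t,\xi_{t+1}$ is a uniform unit vector in a space of dimension at least $D/2$. So its projection on $\mathcal L$ has squared norm $\widetilde O(T/D)$. The entries of $S$ have magnitude at most $1$, and hence

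$$\|\Pi_{\mathcal L}U_{t+1}\|\le\|\Pi_{\mathcal L}\zeta_{t+1}\|+\|v\|+\|\Pi_{\mathcal L}\xi_t\|+\|\Pi_{\mathcal L}\xi_{t+1}\|=\widetilde O\big(\sqrt{T^3/D}\big).$$

Finally, $\|\Pi_{\mathcal L^\perp}U_t\|\ge\langle U_t,\Pi_{\mathcal L^\perp}\xi_t\rangle\ge S_{tt}-\|\Pi_{\mathcal L}\xi_t\|\ge\frac{\sqrt3}2-o(1)$. □

**Proof of Lemma 4.4.** We may assume that $\varepsilon$ is small. Under $\Pr_t$, the matrix $V=V_{t+1}$ is independent of $O$. So $Z=OV$ is independent of $V$, and its law $\mu$ is uniform on the unit sphere of $\{U_1,\dots,U_t\}^\perp$. Prescribing $OV=z$ gives a weakly continuous family of conditional laws, and $z=U_{t+1}$ gives $\Pr_{t+1}$. We verify the hypothesis of Lemma 4.2 with $\Omega_\tau=\{z:D\|\Pi_{\mathcal L(\tau)}z\|^2<\beta\}$.

The transcript determines $O$ on $O^{-1}\mathcal L(\tau)$. Take an orthonormal basis $Y_1,\dots,Y_J$ of this space that begins with $V_1,\dots,V_t$. Here $J\le3T$. By Fact 2.4, both $\mu$ and the law of $Z$ given $\tau$ are invariant under the orthogonal maps that fix $\mathcal L(\tau)$ pointwise. So it suffices to compare the laws of the coordinates

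$$a=\sqrt D\,(\langle Z,OY_i\rangle)_{i>t}=\sqrt D\,(\langle V,Y_i\rangle)_{i>t}$$

on $\|a\|^2<\beta$. Under $\mu$, their density is $(1+O(\beta^2/D))\phi(a)$ by Fact 2.5.

Let $P$ project onto the random $k$-dimensional subspace used to draw $V$. Define $\Sigma_{ij}=\frac dk\langle Y_i,PY_j\rangle$ and $E=\Sigma-I$. Then $\mathbb EE=0$. For symmetric $M$, the variance formula for a uniform projector reads

$$\operatorname{Var}\operatorname{tr}(PM)=\frac{2k(d-k)}{d(d-1)(d+2)}\Big(\|M\|_F^2-\frac{(\operatorname{tr}M)^2}d\Big)\le\frac{2k}{d^2}\|M\|_F^2 .$$

Applied to the symmetric part of $Y_jY_i^\top$, it gives $\mathbb E\|E\|_F^2\le2J^2/k$.

Suppose $\|E\|_F\le\frac12$. Let the subscript $22$ denote the block with indices above $t$, and let $\Sigma'=((\Sigma^{-1})_{22})^{-1}$ be the Schur complement. Given $P$, the matrix $V$ is a uniform unit vector in a space of dimension $dk-t$. The projections of $(Y_i)_{i>t}$ onto that space have Gram matrix $\frac kd\Sigma'$. By Fact 2.5, the density of $a$ given $P$ is $(1+O(\beta^2/(dk)))\phi_{\Sigma'}(a)$.

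We have $\ln\det\Sigma'\le\ln\det\Sigma_{22}\le\operatorname{tr}E_{22}$ and $\Sigma^{-1}\preceq I-E+2E^2$. Thus

$$\ln\frac{\phi_{\Sigma'}(a)}{\phi(a)}\ge\Lambda-\beta\|E\|_F^2,\qquad\text{where }\Lambda=\tfrac12\big(a^\top E_{22}a-\operatorname{tr}E_{22}\big).$$

Note that $\mathbb E\Lambda=0$ and $|\Lambda|\le\beta\|E\|_F$. For every $P$,

$$\mathbf 1\{\|E\|_F\le\tfrac12\}\,\frac{\phi_{\Sigma'}(a)}{\phi(a)}\ge1+\Lambda-6\beta\|E\|_F^2 .$$

When $\|E\|_F\le\frac12$ this follows from $e^x\ge1+x$, and otherwise the right side is at most $0$. The expectation of the right side over $P$ is $1-O(\beta T^2/k)$. So on $\Omega_\tau$, the law of $Z$ given $\tau$ is at least $(1-\varepsilon)\mu$. □

**Proof of Lemma 4.5.** Condition on the frames. The rows are then i.i.d. A clean row has $\langle A_i,V_t\rangle=g_{t,i}$ for $t\le T$. So its restriction to $V_{T+1}^\perp$ is standard Gaussian and independent of $b_i$. Its remaining coordinate is $s=\langle A_i,V_{T+1}\rangle=b_i-v$, where $v=\langle A_i,X_0\rangle$.

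The standard Gaussian law $\gamma$ has density

$$2\exp\big(-s^2/2+(s+v)^2/8\big)\le2e^{v^2/6}$$

with respect to the law of a clean row. This is at most $2.4$ when $|v|\le1$. Let $\gamma'$ be $\gamma$ conditioned on $|v|\le1$. Since $\|X_0\|_F\le1/\log d$, the distance between $\gamma$ and $\gamma'$ is at most $2e^{-(\log d)^2/2}$.

The law of a row is therefore at least $\frac13\gamma'$. So we may generate each row by tossing a coin and, with probability $\frac13$, drawing from $\gamma'$. W.h.p. at least $m$ of the $4m$ rows are drawn this way. Drawing the first $m$ of them from $\gamma$ instead changes the instance by $o(1)$ in total variation. □

**Proof of Lemma 4.6.** Let $\varepsilon_0=T\beta\sqrt n/d$. We may assume that $\varepsilon_0$ is below a suitable inverse power of $\log d$. Note that $\beta^2/d\le\varepsilon_0^2$. For each fixed $x$, we apply Lemma 4.2 to $Z=\mathcal G[xy^\top]$. Its law is $N(0,I_n)$, and conditioning on $Z=z$ gives $\mathcal G'$.

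Let $\ell_j$ and $X_i$ be the Gram–Schmidt bases of the adjoint and forward queries, with spans $\mathcal L$ and $\mathcal R$. The pair $(\tau,x)$ determines three linear maps:

$$Hy=\big(x^\top\mathcal G^\top[\ell_j]\,y\big)_j,\qquad Jy=\Pi_{\mathcal R}(xy^\top),\qquad W=\Pi_{\mathcal L^\perp}\mathcal G\Pi_{\mathcal R}.$$

*Step 1: typical transcripts.* We show that under the oracle $\mathcal G$, w.h.p.

$$\|W\|_F^2\le4Tn,\qquad\|J\|_F^2=\widetilde O(T/d),\qquad\|HH^\top/d-I\|_2=\widetilde O(\sqrt{Tn}/d),\tag{7}$$

and $\|W^\top z\|^2=\widetilde O(T\beta n)$.

Let $h_i$ be the component of $\mathcal G[X_i]$ orthogonal to the earlier adjoint queries. By Fact 2.4, it is standard Gaussian on that complement given the past. So w.h.p. $\|h_i\|\le2\sqrt n$ and $|\langle z,h_i\rangle|=\widetilde O(\sqrt{\beta n})$. Since $WX_i=\Pi_{\mathcal L^\perp}h_i$ and $\|\Pi_{\mathcal L}z\|\le\sqrt\beta$, both bounds on $W$ follow.

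Similarly, the component of $\mathcal G^\top[\ell_j]$ orthogonal to the earlier forward queries is a fresh Gaussian. Complete it with independent noise to a standard Gaussian matrix $\Gamma_j$. The $\Gamma_j$ are independent. For an earlier $X_i$, we have $\langle\mathcal G^\top[\ell_j],X_i\rangle=\langle\ell_j,h_i\rangle$. So the differences $E_j=\mathcal G^\top[\ell_j]-\Gamma_j$ satisfy

$$\sum_j\|E_j\|_F^2\le2\sum_i\|h_i\|^2+\widetilde O(T^2)=\widetilde O(Tn).$$

The vector $x$ is independent of all these matrices, and any fixed $E$ w.h.p. has $\|E^\top x\|^2=\widetilde O(\|E\|_F^2/d)$. This bounds $\|J\|_F^2=\sum_i\|X_i^\top x\|^2$. It also shows that $H$ is within $\widetilde O(\sqrt{Tn/d})$ of the Gaussian matrix with rows $x^\top\Gamma_j$. The singular values of that matrix are $\sqrt d\pm\widetilde O(\sqrt T)$. As $n\ge d$, the bound on $H$ follows.

If (7) fails, let $\Omega_\tau$ be empty. Otherwise, let it be the open set of $z'$ with $\|z'\|^2<2\beta n$, $\|\Pi_{\mathcal L}z'\|^2<2\beta$, and $\|W^\top z'\|^2$ less than twice the bound above. Then w.h.p. $z\in\Omega_\tau$.

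*Step 2: the density on $\Omega_\tau$.* Given $\tau,x,y$, the coordinates of $Z$ in $\mathcal L$ are $Hy$. By Fact 2.4, its component in $\mathcal L^\perp$ is Gaussian with mean $WJy$ and covariance $(1-s)I$, where $s=\|Jy\|^2\le\frac12$.

Write $z'\in\Omega_\tau$ as $(a,z'_\perp)$ according to $\mathcal L\oplus\mathcal L^\perp$. The density of $Z$ at $z'$ given $(\tau,x)$, divided by $\phi(z')$, equals

$$\frac{f(a)}{\phi(a)}\cdot\mathbb E\left[\frac{\phi_{(1-s)I}(z'_\perp-WJy)}{\phi(z'_\perp)}\,\middle|\,Hy=a\right],$$

where $f$ is the density of $Hy$. By Fact 2.5 and (7), the first factor is at least $1-\widetilde O(\beta^2/d+\beta\sqrt{Tn}/d)\ge1-\widetilde O(\varepsilon_0)$.

The logarithm of the ratio inside the expectation is at least

$$-\frac{s\|z'_\perp\|^2-2\langle z'_\perp,WJy\rangle+\|WJy\|^2}{2(1-s)}\ge-s\big(\|z'\|^2+\|W\|_2^2\big)-2\sqrt s\,\|W^\top z'\|.$$

Given $Hy=a$, the vector $y$ equals $H^+a$ plus a uniformly directed vector in $\ker H$ of length at most $1$. Therefore

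$$\mathbb E[s\mid Hy=a]\le\|J\|_F^2\Big(\|H^+a\|^2+\frac1{d-T}\Big)=\widetilde O(T\beta/d^2).$$

The expected logarithm is thus at least $-\widetilde O(T\beta^2n/d^2+T\beta\sqrt n/d)=-\widetilde O(\varepsilon_0)$. By Jensen's inequality, the second factor is also at least $1-\widetilde O(\varepsilon_0)$.

Apply Lemma 4.2 and average over $x$. Every event about $(\tau,x)$ loses at most $\widetilde O(\varepsilon_0)$ in probability when $\mathcal G$ is replaced by $\mathcal G'$. This is the total variation bound. Transposing all matrices gives the statement for $(\tau,y)$. □

## B Omitted Proofs from Section 5

**Proof of Lemma 5.1.** Scale so that $\Delta=1$, and let $X_{\rm in}$ be the input. The convex set $\mathcal X=\{X:\|X-X_{\rm in}\|_*\le\sqrt{2r}\}$ contains $X^*$. Starting at $X=X_{\rm in}$, call the oracle on $u=b-\mathcal A[X]$, so that $V=X^*-X$.

We can check whether the answer $G=\mathcal A^\top[y]$ is valid. The inner product $\langle G,V\rangle$ equals $\langle y,u\rangle$. The decomposition exists exactly when the singular values $s_j$ of $G$ satisfy $\sum_j(s_j-\frac1{12\sqrt r})_+^2\le C_F^2$ [GC23, Lemma 4.1].

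If $G$ is valid, let $\gamma=C_F^{-2}$ and move to the projection $X+W$ of $X+\gamma G$ onto $\mathcal X$. Optimality of the projection gives $\langle W-\gamma G,V-W\rangle\ge0$. Since $\|W\|_*\le2\sqrt{2r}$,

$$\|V\|_F^2-\|V-W\|_F^2\ge2\gamma-2\gamma\langle G,W\rangle+\|W\|_F^2\ge2\gamma-2\gamma\frac{2\sqrt{2r}}{12\sqrt r}-\gamma^2C_F^2\ge\frac\gamma2 .$$

So after at most $2C_F^2$ steps, the oracle fails to give a valid step. At that point $V$ is not applicable. Since $\|V\|_*\le2\sqrt{2r}$ always holds, we must have $\|V\|_F<\frac14$. The best rank-$r$ approximation of $X$ then has error at most $2\|V\|_F\le\frac12$. □

**Proof of Lemma 5.2.** Write $\|v\|_{w^*}^2=\sum_iw_i^*v_i^2$. Split any $X$ into consecutive blocks of $R$ singular values. The Frobenius norms of all blocks but the first sum to at most $\|X\|_*/\sqrt R$ [GC23, Lemma C.1]. Applying wRIP to each block gives

$$\frac{\|X\|_F}{\sqrt L}-2\sqrt{\frac LR}\,\|X\|_*\le\|\mathcal A[X]\|_{w^*}\le\sqrt L\Big(\|X\|_F+\frac{\|X\|_*}{\sqrt R}\Big).$$

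Since $R\ge2048L^2r$, we get $\|u\|_{w^*}^2\ge1/(64L)$. Let $p_i^*=w_i^*u_i^2/\|u\|_{w^*}^2$.

Let $\|Y\|_F=1$ and let $Q$ be admissible. Then $\|Q^{1/2}Y\|_F\le1$ and $\|Q^{1/2}Y\|_*\le\sqrt{\operatorname{tr}Q}\le2\sqrt R$. Let $X$ be the upper right block of $Q^{1/2}Y$ plus the transpose of its lower left block. Then $\langle Q^{1/2}\widehat A_i,Y\rangle=\langle A_i,X\rangle/u_i$, with $\|X\|_F\le2$ and $\|X\|_*\le4\sqrt R$. Hence

$$\sum_ip_i^*\langle Q^{1/2}\widehat A_i,Y\rangle^2\le64L\cdot36L=K/2 .$$

Take $Q=I/(2d)$ and sum over an orthonormal basis of matrices $Y$. This gives $\sum_ip_i^*\|\widehat A_i\|_F^2\le4Kd^3$. Forward queries on $\widetilde O(1)$ Gaussian matrices estimate every $\|\widehat A_i\|_F^2$ within a factor $2$. Discard the rows whose estimate exceeds $16Kd^3$. By Markov's inequality they carry at most half of $p^*$, so renormalizing $p^*$ proves the lemma. □

**Proof of Lemma 5.3.** Let $v_i\in\mathbb R^{4d^2}$ be the vectorization of $Q^{1/2}\widehat A_i$, and let $\Sigma=\sum_ip_iv_iv_i^\top$. A product with $\Sigma$ costs two queries. It suffices to decrease $p$ safely until $\|\Sigma\|_2\le64KM$. Let $k$ be the least even integer with $2^k\ge4d^2$. We repeat the following step.

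Apply $\Sigma^{k/2}$ to $\widetilde O(1)$ Gaussian vectors. The norms of the results, and their inner products with the $v_i$, give scores $s_i$ within a factor $2$ of $v_i^\top\Sigma^kv_i/\operatorname{tr}\Sigma^k$. By Lemma 5.2, $\sum_ip_i^*s_i\le2K$. Define

$$p_i(\theta)=p_ie^{-\theta s_i},\qquad\nu(\theta)=\frac{\sum_ip_i(\theta)s_i}{\|p(\theta)\|_1}=-\frac{d}{d\theta}\ln\|p(\theta)\|_1 .$$

The function $\nu$ is nonincreasing, and $|\nu'|\le\max_is_i^2\le\operatorname{poly}(Kd)$. The left side of the safety condition grows at rate at most $2K$, and the right side at rate $\nu/2$. So $p(\theta)$ is safe as long as $\nu(\theta)\ge4K$. Safe weights have mass at least $1/n$, so $\nu\le4K$ at $\theta=1+\ln n$.

If $\nu(0)\le8K$, take $\theta=0$. Otherwise, bisection finds $\theta$ with $4K\le\nu(\theta)\le8K$. Replace $p$ by $p(\theta)$. The new matrix $\Sigma'\preceq\Sigma$ satisfies $\operatorname{tr}(\Sigma'\Sigma^k)\le16KM\operatorname{tr}\Sigma^k$.

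For a unit eigenvector $w$ of $\Sigma'$, Jensen's inequality gives $w^\top\Sigma^kw\ge(w^\top\Sigma w)^k\ge(w^\top\Sigma'w)^k$. Hence $\operatorname{tr}\Sigma'^{\,k+1}\le\operatorname{tr}(\Sigma'\Sigma^k)$. Let $\psi$ and $\psi'$ be the Schatten $(k+1)$-norms of $\Sigma$ and $\Sigma'$. Hölder's inequality gives $\operatorname{tr}\Sigma^k\le2\psi^k$, and so

$$\ln\frac{\psi'}{32KM}\le\frac k{k+1}\ln\frac\psi{32KM}.$$

Initially $\psi\le\operatorname{tr}\Sigma\le32KMd^3$. After $O(k\log k)$ steps we therefore have $\|\Sigma\|_2\le\psi\le64KM$. □
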